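# On the Average Intractability of Binary Integer Programming for Branch and Cut, and the Abrupt Transition at 2n Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loading $m$ randomly labeled examples into a perceptron with $n$ binary weights ($n$ odd) is a binary integer program, and it is almost always infeasible once $m\ge(1+\epsilon)n$. We determine when branch and cut can prove this efficiently, allowing integer branching directions of any size and all split cuts. For $m\le(2-\epsilon)n$, almost no instance has a refutation of size $2^{n^{1/125}}$. For $m\ge(2+\epsilon)n$, almost every instance has one of size $m+1$. The same lower bound applies when up to $n^{1+1/200}$ examples are labeled by a Majority function: branch and cut cannot efficiently prove that consistent weights have any fixed positive correlation with the target. Both lower bounds follow from a deterministic theorem. A 0/1 program with small coefficients and a moderate operator norm has no short refutation if its relaxation contains a central point with a little slack. The proof is geometric and uses no circuit lower bounds.

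## 1 INTRODUCTION

### 1.1 Perceptrons and Binary Integer Programming

Write $\mathbb B=\{-1,1\}$ and let $n$ be odd. After labels are absorbed into patterns $u^1,\dots,u^m\in\mathbb B^n$, loading a binary perceptron means finding $w\in\mathbb B^n$ with

$$\langle u^\alpha,w\rangle\ge0,\qquad \alpha=1,\dots,m. \tag{1}$$

An instance is *random* if the patterns are independent and uniform on $\mathbb B^n$. It then has $2^{n-m}$ solutions on average. An instance is *planted* if the patterns are independent and uniform on the positive half-space of a target $w^s\in\mathbb B^n$.

Fang and Venkatesh [9] studied the average tractability of (1). Their Majority Rule solves almost all planted instances with fewer than about $n/(\pi\log n)$ or more than about $\pi n\log n$ inequalities. A general method for integer programming has a second duty: when there is no solution, it must establish that fact. We ask how long the standard general method, branch and cut, takes to do so.

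Branch and bound solves random binary programs with a fixed number of constraints in polynomial time [7]. For branching on single variables, average-case lower bounds go back to Chvátal [3]. Branching in arbitrary integer directions is harder to analyze, and the first exponential bounds [5, 8] needed exponentially many constraints. Fleming et al. [10] obtained bounds for compact programs when the branching coefficients are bounded.

The closest earlier work is that of Gläser and Pfetsch [12]. They removed the coefficient restriction for clique-coloring programs and for random CNF formulas of logarithmic width. Like the corresponding bounds for cutting planes [11, 14, 17], their proof passes through monotone real circuits. See [6] for a recent average-case bound for cutting planes on the clique problem. These results concern combinatorial encodings and do not cover dense systems such as (1).

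The bounds proved here have three features of note:

- They hold for almost all dense instances with a linear number of inequalities, and the threshold is sharp.
- They place no restriction on the coefficients, or on how branches and cuts are chosen.
- They follow from a criterion that can be checked in polynomial time.

### 1.2 Branch and Cut

Put $x=(\mathbf 1+w)/2$, so that the variables take the values 0 and 1. A *refutation* of a set $Q\subseteq\mathbb R^n$ is a binary tree of the following kind. Each internal node carries some $a\in\mathbb Z^n$ and $b\in\mathbb Z$, and its two outgoing edges carry

$$\langle a,x\rangle\le b\qquad\text{and}\qquad\langle a,x\rangle\ge b+1 .$$

No point of $Q$ may satisfy all the inequalities on a path from the root to a leaf. The *size* is the number of leaves. To refute a binary program is to refute its linear relaxation in $[0,1]^n$.

This is the Stabbing Planes system [2]. It simulates any rational split cut with two extra leaves: scale the cut to have integer coefficients, branch on it, and close the far side with the split. A lower bound on size therefore applies to cutting plane proofs, and to branch and cut with Chvátal–Gomory cuts or any other split cuts.

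**Theorem 1** *Fix $\epsilon,\delta\in(0,1)$. Each of the following holds with probability tending to 1 as $n\to\infty$ through odd values.*

*(a) If $m\le(2-\epsilon)n$, a random instance of (1) has no refutation of size at most $2^{n^{1/125}}$.*

*(b) If $m\ge(2+\epsilon)n$, a random instance has a refutation of size $m+1$.*

*(c) If $m\le n^{1+1/200}$, a planted instance together with the inequality $\langle w,w^s\rangle\le\delta n$ has no refutation of size at most $2^{n^{1/125}}$.*

Thus between $(1+\epsilon)n$ and $(2-\epsilon)n$ inequalities, almost every instance is infeasible and yet intractable for branch and cut. The transition occurs at Cover's capacity for *real* weights [4].

In part (c), the target is with high probability the only solution of (1) once $m\ge2n$ (see [1, 9]). Majority Rule finds it in linear time once $m\ge(1+\epsilon)\pi n\log n$. Far beyond both points, branch and cut cannot efficiently certify even weak generalization.

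Parts (a) and (c) follow from the next result.

**Theorem 2** *Let $n$ be sufficiently large and put $K=n^{1/125}$. Let $A$ be a real $m\times n$ matrix with $m\le e^K$, with entries at most $n^{-1/2}$ in absolute value, and with operator norm at most $K$. Suppose that some $c\in[\frac14,\frac34]^n$ satisfies $Ac\ge\beta+K^{-1}\mathbf 1$. Then*

$$P=\{x\in[0,1]^n:Ax\ge\beta\}$$

*has no refutation of size at most $2^K$.*

## 2 PROOF OF THE CRITERION

Throughout, $n$ is large, $|\cdot|$ is the Euclidean norm, $v_J$ is the restriction of $v$ to $J$, and $\Pi_W$ is orthogonal projection onto $W$. Logarithms are natural. Set

$$H=K^4,\quad r=K^3,\quad R=K^5,\quad\sigma=K^{-3},\quad\rho=K^{-6},$$
$$L=K^{12},\quad \ell=K^{-37},\quad s=K^{84},\quad\tau=\frac1{3K},\quad\eta=\frac1{30K}.$$

We first turn a small refutation into a short game. We then show how to give a few linear forms integer values by moving a fractional point slightly. Finally we play the game, using a Gaussian cloud around the point to restore the room that each move consumes.

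### 2.1 Balancing

A *query* is a list of at most $2^K$ inequalities $\langle a,x\rangle\le b$ with integer data. A nonempty set *answers* the query if all the inequalities hold throughout the set, or if for one of them $\langle a,x\rangle\ge b+1$ holds throughout the set.

**Claim 1:** Suppose that against any $\lfloor2K\rfloor$ adaptively chosen queries we can produce nonempty sets $P\supseteq Q_0\supseteq Q_1\supseteq\cdots$, with $Q_j$ answering query $j$. Then $P$ has no refutation of size at most $2^K$.

PROOF: Let a tree with $S$ leaves refute $Q_j$, where $2\le S\le2^K$. Some node has between $S/3$ and $2S/3$ leaves below it. Query the inequalities on the path to this node.

If they all hold on $Q_{j+1}$, the subtree at the node refutes $Q_{j+1}$. Otherwise all of $Q_{j+1}$ satisfies the inequality on some edge leaving the path. Replace the subtree at the upper end of that edge by the subtree at its lower end.

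In both cases a tree with at most $2S/3$ leaves refutes $Q_{j+1}$. Within $\lfloor2K\rfloor$ rounds we reach a single leaf, which refutes only the empty set. ∎

Such balancing is classical; compare [15]. Here a whole path is queried at once.

### 2.2 Integrality

A *frame* is a pair $(F,V)$, where $F\subseteq\{1,\dots,n\}$ and $V\subseteq\mathbb R^F$ is spanned by integer vectors. Put $\Lambda=V\cap\mathbb Z^F$. Let $W$ be the orthogonal complement of $V$ in $\mathbb R^F$, regarded as a subspace of $\mathbb R^n$.

A point $z\in[0,1]^n$ *fits* the frame if $z_i\in\{0,1\}$ for $i\notin F$ and $\langle\lambda,z\rangle\in\mathbb Z$ for all $\lambda\in\Lambda$. Every point of $(z+W)\cap[0,1]^n$ then fits as well. A frame $(F',V')$ *refines* $(F,V)$ if $F'\subseteq F$ and $V_{F'}\subseteq V'$. In that case $W'\subseteq W$.

The *height* $h$ of a frame is defined by

$$e^{-h}=\operatorname{vol}\big(V\cap[-\tfrac16,\tfrac16]^F\big)/\det\Lambda ,$$

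with $h=0$ when $V=0$. Thus $e^{-h}$ is the Haar measure of the image of $V\cap[-\frac16,\frac16]^F$ in the torus $V/\Lambda$. Call this image the *central piece*.

**Claim 2:** (i) $\dim V\le h$ and $1\le\det\Lambda\le n^h$.

(ii) Deleting coordinates from $F$ does not increase the height.

(iii) Suppose $a\in\mathbb Z^F$ and $|a-v|_\infty\le n^3$ for some $v\in V$. Then adjoining $a$ to $V$ increases the height by at most $5\log n$.

PROOF: (i) Let $d=\dim V$. The set $V\cap(-\frac12,\frac12)^F$ injects into the torus, so $3^de^{-h}\le1$. The volume in the definition is at most $(\sqrt n/3)^d$, and $(\det\Lambda)^2$ is a positive integer.

(ii) Restriction is a surjective homomorphism of tori, so it preserves Haar measure. It maps the central piece into the central piece.

(iii) Let $V_1=V+\mathbb Ra$. Take $X$ uniform on $V/\Lambda$ and, independently, $t$ uniform on $[0,1]$. Then $X+ta$ is uniform on the torus of $V_1$. By translation invariance, so is

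$$X+t(a-v). \tag{2}$$

If $X$ is central and $t\le1/(6n^4)$, this point lies in the central piece of $V_1$ dilated by $1+1/n$. Hence $e\cdot e^{-h_1}\ge e^{-h}/(6n^4)$. ∎

A frame is *regular* if it has the following two properties.

- **(R1)** $|v|_\infty\le\ell|v|$ for all $v\in V$.
- **(R2)** If $v\in V$ and $a\in\mathbb Z^F$ satisfy $|v-a|\le L$ and $|v-a|_\infty\le\frac12$, then $a\in V$.

**Claim 3:** A frame of height at most $H$ has a regular refinement of no greater height in which at most $s/2$ coordinates have been deleted.

PROOF: We apply two moves until the frame is regular.

If (R1) fails, delete a coordinate $i$ with $|\Pi_Ve_i|>\ell$. If $e_i\in V$, the dimension drops and the determinant is unchanged. Otherwise the determinant is multiplied by at most $\sqrt{1-\ell^2}$. By Claim 2, a run of these moves has length at most $H+2H\ell^{-2}\log n$.

If (R2) fails for $v$ and $a$, put $\gamma=1/(100H)$. Delete the at most $L^2/\gamma^2$ coordinates where $|v_i-a_i|>\gamma$, and adjoin $a$.

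In the old torus, the central piece and its translate by $v$ are disjoint. Indeed, if $|v-\lambda|_\infty\le\frac13$ with $\lambda\in\Lambda$, then $|\lambda-a|_\infty<1$, so that $a=\lambda\in V$. If $X$ lies in either of these two sets, the restriction of (2) lies in the new central piece dilated by $1+6\gamma$. Therefore

$$(1+6\gamma)^{H+1}e^{-h_1}\ge2e^{-h},$$

and the height drops by at least $\frac12$.

There are thus at most $2H$ moves of the second kind. In all, $O(K^{82}\log n)\le s/2$ coordinates are deleted. ∎

Call $i\in F$ *extreme* for $z$ if $z_i\notin[\frac18,\frac78]$. The next claim proves existence by a local limit calculation, in the manner of [16].

**Claim 4:** Let $(F',V')$ refine $(F,V)$, both being regular and of height at most $H$. Put $J=F\setminus F'$. Suppose $z$ fits $(F,V)$ and has at most $K^{17}$ extreme coordinates, all in $J$. Given at most $e^H$ vectors $p$, there is $\xi\in W$ such that:

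- $z+\xi$ fits $(F',V')$, and $\xi_i=0$ whenever $z_i\in\{0,1\}$;
- $|\xi_{F'}|\le\rho$;
- $|\langle p_J,\xi_J\rangle|\le r|p_J|$ for each given $p$.

PROOF: Round each $z_i$, $i\in J$, independently to 0 or 1, preserving its mean. Let $\zeta\in\mathbb R^J$ be the change. Put $t=\rho/r=K^{-9}$ and

$$\Gamma=\{\omega\in V':\langle\lambda,z+\omega\rangle\in\mathbb Z\text{ for all }\lambda\in\Lambda'\}.$$

This is a translate of the lattice dual to $\Lambda'$. We seek $\xi=(\zeta,\omega)$ with $\omega\in\Gamma$, and consider

$$Z=\mathbf E\sum_{\omega\in\Gamma}e^{-\pi|\omega|^2/t^2}\,\mathbf 1\{(\zeta,\omega)\in W\}.$$

For $\lambda\in\Lambda$, the number $\langle\lambda,(\zeta,\omega)\rangle$ is an integer. So the indicator equals the Haar average of $e^{2\pi i\langle v,(\zeta,\omega)\rangle}$ over $v\in V/\Lambda$. Write $\chi(v)=\mathbf Ee^{2\pi i\langle v_J,\zeta\rangle}$. Poisson summation gives

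$$Z=t^{\dim V'}\det\Lambda'\int_{V/\Lambda}\chi(v)\sum_{\lambda\in\Lambda'}e^{-\pi t^2|v_{F'}-\lambda|^2}e^{-2\pi i\langle\lambda,z\rangle}\,dv. \tag{3}$$

We need two estimates. First, cut $V'$ into cubes of diameter $\frac12$. Each contains at most one lattice point, and summing one coordinate at a time gives

$$\sum_{\lambda\in\Lambda'}e^{-t^2|v'-\lambda|^2}\le n^H\qquad(v'\in V'). \tag{4}$$

Second, a non-extreme $i\in J$ contributes to $|\chi(v)|$ the factor

$$\big(1-4z_i(1-z_i)\sin^2\pi v_i\big)^{1/2}\le\exp\big(-\tfrac78\operatorname{dist}(v_i,\mathbb Z)^2\big).$$

By (R1), nonzero vectors of $\Lambda$ and $\Lambda'$ have length at least $1/\ell>2L$. In particular, the ball $|v|\le L$ injects into $V/\Lambda$. The *main term* of the integral in (3) is the part with $|v|\le L$ and $\lambda=0$. Every other term satisfies

$$\sum_{i\in J\text{ non-extreme}}\operatorname{dist}(v_i,\mathbb Z)^2+|v_{F'}-\lambda|^2\ge L^2/2 .$$

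For $|v|\le L$ and $\lambda\ne0$ this follows from $|\lambda|>2L$. If instead $v$ is farther than $L$ from $\Lambda$, then by (R2) it is farther than $L$ from $\mathbb Z^F$. The extreme coordinates account for at most $K^{17}$ of the squared distance. By (4), all the other terms together contribute at most $n^He^{-K^6/2}$.

On $|v|\le L$, property (R1) gives

$$\chi(v)=\exp\Big(-2\pi^2\sum_{i\in J}z_i(1-z_i)v_i^2+O(\ell L^3)\Big),\qquad \ell L^3=1/K .$$

Hence $\operatorname{Re}\chi(v)\ge\frac12e^{-5|v_J|^2}$ there. Keeping only the unit ball and using Claim 2(i), the main term has real part at least $2n^{-2H}$. It follows that $Z\ge n^{-3H}$.

We now discard the unwanted outcomes. Poisson summation and (4) give

$$\sum_{\omega\in\Gamma}e^{-\pi|\omega|^2/(2t)^2}\le n^{2H}.$$

So the terms with $|\omega|>\rho=rt$ contribute at most $n^{2H}e^{-2r^2}$ to $Z$. By Hoeffding's inequality, the outcomes with $|\langle p_J,\zeta\rangle|>r|p_J|$ for some given $p$ contribute at most $2e^Hn^{2H}e^{-2r^2}$. Since $r^2=K^6$, these contributions total less than $n^{-3H}$, and some outcome remains. It lies in the cube because no coordinate of $F'$ is extreme. ∎

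### 2.3 Clouds

The effect of a move on a linear form will be measured by

$$N(p)=r\max_{|J|\le s}|p_J|+\rho|p|,\qquad\|p\|_W=\min_{v\perp W}N(p-v).$$

Then $\rho|\Pi_Wp|\le\|p\|_W\le N(p)\le2r|p|$, and $\|p\|_W$ can only decrease under refinement. Let

$$\mathcal B=\{\xi\in W:\langle p,\xi\rangle\le N(p)\text{ for all }p\}.$$

By duality of norms, $\max_{\xi\in\mathcal B}\langle p,\xi\rangle=\|p\|_W$. Every $\xi\in\mathcal B$ has $|\xi|\le2r$.

We introduce auxiliary variables $y\in\mathbb R^m$, which track the slacks $Ax-\beta$ approximately. For an affine function $f(x,y)=\langle p,x\rangle+\langle q,y\rangle+\text{const}$, write

$$\bar f=p+A^tq,\qquad\hat f=(Rp,\sigma q).$$

To *shift by $\xi$* is to translate by $(\xi,A\xi)$. This changes $f$ by $\langle\bar f,\xi\rangle$.

If $q$ has at most $K^{23}$ nonzero entries, the hypotheses on $A$ give

$$N(A^tq)\le\big(r\sqrt{sK^{23}/n}+\rho K\big)|q|\le2K^{-5}|q|.$$

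For such $f$ we conclude that

$$N(\bar f)\le4K^{-2}|\hat f|. \tag{5}$$

A *state* consists of the following.

1. A regular frame and a point $z$ that fits it.
2. A *cloud*, which is a random point
$$Y=\mu+\theta\big(R(g-\mathbf Eg),\ \sigma(g'-\mathbf Eg')\big).$$
Here $\theta\le1$, and $(g,g')$ takes values in $[-K,K]^{n+m}$ with density at most $e^k$ relative to standard Gaussian measure. The mean $\mu=(z,\bar y)$ must lie in the polytope
$$\mathcal H=\{(x,y):x\in[0,1]^n\cap(z+W),\ |Ax-\beta-y|_\infty\le\tau\}.$$
3. A list of *walls*. These are affine functions, each involving at most $9K^{20}$ of the variables $y_\alpha$, that are almost surely nonnegative at $Y$.

Only the mean has to lie in $\mathcal H$. The cloud itself extends far outside the cube.

The state has *margin* $M$ if $f(Y)\ge M\|\bar f\|_W$ almost surely for every wall $f$. Its *region* is

$$Q=\{x:\text{for some }y,\ (x,y)\in\mathcal H\text{ and }f(x,y)\ge0\text{ for every wall }f\}.$$

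The region contains $z$, so it is nonempty. Our operations only add walls and shrink $z+W$, so the regions are nested.

We start with $F=\{1,\dots,n\}$, $V=0$, $\mu=(c,Ac-\beta)$ and $\theta=1$. The pair $(g,g')$ is standard Gaussian conditioned on $[-K,K]^{n+m}$, so we may take $k=1$. The walls are $y_\alpha-\tau$, which makes $Q\subseteq P$. Each wall is at least $\tau$ on the cloud, so by (5) the state has margin 2.

We shall maintain the bounds below. The last column lists the largest change in one round, as the constructions in Claims 5–7 will show. The bounds therefore hold at every stage of $\lfloor2K\rfloor$ rounds.

| Quantity | Bound | Change per round |
|---|---|---|
| $k$ | $\le3K^2$ | $+K$ |
| $\theta$ | $\ge1/2$ | factor $(1-\eta)^3$ |
| height | $\le H$ | $+20K^2\log n$ |
| $\lvert(z-c)_F\rvert$ | $\le K^8$ | $+6K^6$ |
| $\lvert Az-\beta-\bar y\rvert$ | $\le K^9$ | $+6K^7$ |
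| number of walls | $\le e^{2K}$ | $+2^K$ |

In particular, $z$ has at most $64K^{16}$ extreme coordinates.

**Claim 5:** Take a state, a vector $p_0$, and one of the following:

- (i) a subspace $T\subseteq\mathbb R^n$ of dimension at most $3K^2$;
- (ii) a vector $a\in\mathbb Z^n$ that differs from some $v\in V$ by at most $n^3$ in each non-extreme coordinate of $F$.

There are a regular refinement $(F',V')$ omitting all extreme coordinates, and a vector $\xi\in W$ satisfying the first two conclusions of Claim 4, such that

$$|\langle p,\xi\rangle|\le\|p\|_W\quad\text{for }p=p_0\text{ and for }p=\bar f,\ f\text{ any wall.}$$

In case (i), $N(\Pi_{W'}p)\le n^{-2}\|p\|_W$ for all $p\in T$. In case (ii), $a_{F'}\in V'$.

PROOF: Delete the extreme coordinates. In case (ii), adjoin $a$. In case (i), take an orthonormal basis $(v_j)$ of $\Pi_WT$ and adjoin the vectors $n^3v_j$, rounded toward zero in each coordinate. Each adjoined vector costs at most $5\log n$ in height. Now apply Claim 3. At most $s$ coordinates have been deleted altogether.

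Replace each required $p$ by a representative $p-v$ attaining $\|p\|_W$, and apply Claim 4 to these representatives. This gives the displayed bound.

In case (i) the adjoined vectors are orthogonal to $W'$, so $|\Pi_{W'}v_j|\le n^{-5/2}$. For $p\in T$ it follows that

$$N(\Pi_{W'}p)\le2r\cdot2Kn^{-5/2}\rho^{-1}\|p\|_W\le n^{-2}\|p\|_W.\qquad∎$$

Shifting the cloud by this $\xi$ costs one unit of margin. The next claim restores the margin. It rests on a principle familiar from discrepancy theory [19]: a convex set of large Gaussian measure is thin in few directions.

**Claim 6:** From a state of margin 2 we can pass to a state of margin 11.

PROOF: Choose walls $f_1,f_2,\dots,f_d$ for as long as possible, subject to

$$d_j:=\theta\operatorname{dist}\big(\hat f_j,\operatorname{span}(\hat f_1,\dots,\hat f_{j-1})\big)>0,\qquad f_j(\mu)\le d_j/3 .$$

Regard each $f_j(Y)$ as a fixed affine function of $(g,g')$, and consider

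$$\prod_{j=1}^d e^{-3f_j/d_j}\,\mathbf 1\{f_j\ge0\}.$$

Under standard Gaussian measure, $f_j$ given its predecessors is normal with standard deviation $d_j$. So the product has expectation at most $(3\sqrt{2\pi})^{-d}\le e^{-2d}$. Under the law of the cloud, its expectation is at least $e^{-d}$ by Jensen's inequality. Hence $d\le k\le3K^2$.

For any wall $f$, let $D_f$ be the distance from $\hat f$ to the span of the $\hat f_j$. Since the selection has stopped, $f(\mu)\ge D_f/6$. Let $T$ be the span of the $\bar f_j$. A combination of $f,f_1,\dots,f_d$ involves at most $K^{23}$ of the $y_\alpha$. So by (5), some $p\in T$ satisfies $N(\bar f-p)\le4K^{-2}D_f$.

Replace $Y$ by $(1-\eta)Y+\eta\mu$. Then apply Claim 5 to $T$, and shift. On the new cloud,

$$f\ge(1-2\eta)\|\bar f\|_W+\eta D_f/6 .$$

On the other hand,

$$\|\bar f\|_{W'}\le N(\bar f-p)+n^{-2}\|p\|_W\le8K^{-2}D_f+n^{-2}\|\bar f\|_W .$$

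For large $K$ the first bound is at least 11 times the second. ∎

### 2.4 Answering a Query

**Claim 7:** Given a state of margin 11 and a query, we can pass to a state of margin 2 whose region answers the query.

PROOF: A *reweighting* of the cloud is a probability law with density at most $e^K$ relative to the law of $Y$. Let $\mathcal M$ be the set of means of reweightings. It is compact and convex. It contains $\mu$ in its relative interior, because a density $1+\psi$ can be replaced by $1-e^{-K}\psi$.

A law with density at most $e^{3K^2}$ relative to the standard Gaussian has mean of length at most $\sqrt6K$. So each point of $\mathcal M$ differs from $\mu$ by at most $5KR$ in its $x$ part and $5K\sigma$ in its $y$ part. Shifts do not change $Ax-\beta-y$. These facts give the fourth and fifth rows of the table.

For an inequality $\langle a,x\rangle\le b$ of the query and $j\in\{4,8\}$, put

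$$\mathcal D_j=\mathcal M+j\{(\xi,A\xi):\xi\in\mathcal B\},\qquad\operatorname{val}_j=\max_{\mathcal D_j\cap\mathcal H}\langle a,x\rangle .$$

Let $(x^*,y^*)$ be a maximizer. The polytope $\mathcal H$ meets the relative interior of $\mathcal D_j$, at $\mu$. The normal cone of the intersection is therefore the sum of the two normal cones [18, Corollary 23.8.1]. Thus

$$\langle a,x\rangle=\varphi(x,y)+\nu(x,y),$$

where $\varphi$ and $\nu$ are linear, and $(x^*,y^*)$ maximizes $\varphi$ on $\mathcal D_j$ and $\nu$ on $\mathcal H$. From the description of $\mathcal H$,

$$\nu(x,y)=\langle v+v',x\rangle+\langle q,Ax-y\rangle .$$

Here $v\perp W$, the vector $v'$ is supported where $x_i^*\in\{0,1\}$, and $q$ is supported where $Ax^*-\beta-y^*$ equals $\pm\tau$.

Since $|Ax^*-\beta-y^*|\le K^9$, the vector $q$ has at most $9K^{20}$ nonzero entries. It is also the $y$ part of $\varphi$, so $\varphi$ is sparse enough for a wall. Moreover,

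$$\bar\varphi=a-v-v',\qquad\max_{\mathcal D_i}\varphi=\max_{\mathcal M}\varphi+i\|\bar\varphi\|_W\quad(i=4,8). \tag{6}$$

CASE 1: $\operatorname{val}_4\le b$ for every inequality of the query.

For each inequality take the decomposition with $j=4$, and add the wall $\max_{\mathcal D_4}\varphi-\varphi$. On $\mathcal H$, this wall implies $\langle a,x\rangle\le\operatorname{val}_4\le b$. It remains to fit the cloud behind the new walls without moving its mean.

Write $\varphi^*=\max_{\mathcal M}\varphi$. The event $\varphi(Y)>\varphi^*$ has probability less than $e^{-K}$, since otherwise conditioning on it would be a reweighting. The union $E$ of these events therefore has probability $\gamma\le2^Ke^{-K}\le\eta$.

If $\gamma=0$, keep the cloud. Otherwise let $\mu_E=\mathbf E(Y\mid E)$, let $Y_0$ be $Y$ conditioned on the complement of $E$, and take the new cloud

$$Y'=(1-\eta)\big((1-\gamma)Y_0+\gamma\mu_E\big)+\eta\mu .$$

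Its mean is $\mu$, and by convexity the old walls keep their margin.

The point $\mu+(\gamma/\eta)(\mu_E-\mu)$ is the mean of a law with relative density at most $1+1/\eta$, so it lies in $\mathcal M$. Hence $\gamma\varphi(\mu_E-\mu)\le\eta(\varphi^*-\varphi(\mu))$, and

$$\varphi(Y')-\varphi(\mu)\le(1-\eta)(1+\eta)\big(\varphi^*-\varphi(\mu)\big).$$

So $\varphi(Y')\le\varphi^*$. By (6), the new walls have margin 4.

CASE 2: $\operatorname{val}_4>b$ for some inequality.

Take its decomposition with $j=8$, and put $G=\|\bar\varphi\|_W$. By (6),

$$b<\operatorname{val}_4\le\max_{\mathcal D_4}\varphi+\max_{\mathcal H}\nu=\langle a,x^*\rangle-4G .$$

Reweight the cloud and shift it by an element of $8\mathcal B$, so that its mean is $(x^*,y^*)$. This gives a state of margin 3 on the same frame.

Now apply Claim 5 with $p_0=\bar\varphi$. If $G>1$, use option (i) with $T=\mathbb R\bar\varphi$. If $G\le1$, use option (ii) with $a$. The latter is allowed by (6): on the non-extreme coordinates of $F$, the vector $a$ equals a vector of $V$ plus $\Pi_W\bar\varphi$, and $|\Pi_W\bar\varphi|\le1/\rho$.

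After the shift, the margin is at least 2. The shift $\xi$ is orthogonal to $v$ and vanishes on the support of $v'$. So the new point $z'=x^*+\xi$ satisfies

$$\langle a,z'\rangle>b+3G .$$

If $G\le1$, then $\langle a,x\rangle$ is constant on $z'+W'$, and its value is an integer. That value is at least $b+1$, as required.

If $G>1$, put $p=\Pi_{W'}a=\Pi_{W'}\bar\varphi$, so that $N(p)\le n^{-2}G$. Add the wall

$$f(x,y)=\langle a,z'\rangle-b-1+\langle p,x-z'\rangle ,$$

which equals $\langle a,x\rangle-b-1$ on $z'+W'$. On the cloud we have $|x-z'|\le2RK\sqrt n$, so

$$f\ge2G-2RK\sqrt n\,\rho^{-1}n^{-2}G\ge G\ge2N(p).$$

The new wall has margin 2, and $\langle a,x\rangle\ge b+1$ holds throughout the new region. ∎

A round consists of Claim 6 followed by Claim 7. We can play $\lfloor2K\rfloor$ rounds, and Claim 1 completes the proof of Theorem 2.

## 3 RANDOM INSTANCES

Let $A$ have rows $A_\alpha=u^\alpha/\sqrt n$. Its operator norm is $O(\sqrt{1+m/n})$ with high probability, by the usual net argument. The same is true in the planted model, which differs only in the signs of the rows.

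To apply Theorem 2, it suffices to find $\bar w\in[-\frac12,\frac12]^n$ satisfying all the normalized inequalities with slack $2/K$. We then take $c=(\mathbf 1+\bar w)/2$.

### 3.1 The Threshold

**Claim 8:** If $m\le(2-\epsilon)n$, then with probability tending to 1 a random instance has a point $w\in[-1,1]^n$ with $Aw\ge\kappa\mathbf 1$, where $\kappa=\kappa(\epsilon)>0$.

PROOF: We may take $m=\lfloor(2-\epsilon)n\rfloor$. By the minimax theorem, the assertion is equivalent to

$$|A^t\psi|_1\ge\kappa|\psi|_1\quad\text{for all }\psi\in\Psi:=\{\psi\ge0:|\psi|=1\}. \tag{7}$$

*Gaussian entries.* Let the matrix $G$ and the vectors $g,g'$ be standard Gaussian. For a compact subset $X$ of the unit ball, Gordon's inequality [13] states that

$$\mathbf E\min_{\psi\in\Psi}\max_{x\in X}\langle\psi,Gx\rangle\ge\mathbf E\max_{x\in X}\langle g,x\rangle-\mathbf E\max_{\psi\in\Psi}\langle g',\psi\rangle .$$

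Take $X=\{x:|x|\le1,\ |x|_\infty\le C/\sqrt n\}$. For a large constant $C$, the first term on the right is at least $(1-\epsilon/8)\sqrt n$. The second is at most $\sqrt{m/2}\le(1-\epsilon/4)\sqrt n$. The min-max is 1-Lipschitz in $G$. By Gaussian concentration, (7) holds with high probability for $G/\sqrt n$, with some constant $3\kappa_0>0$.

*Binary entries.* Let $\phi(t)=(2\kappa_0-t)_+^4$ and $\mathcal E(w)=\sum_\alpha\phi(\langle A_\alpha,w\rangle)$. Let $w$ range over the grid of mesh $1/n$ in $[-1,1]^n$. For Gaussian entries, $\min\mathcal E$ is always $O(n)$ and is zero with high probability. With $\gamma=\log^2n$, the function

$$\Phi=-\gamma^{-1}\log\sum_we^{-\gamma\mathcal E(w)}$$

is within $o(n)$ of $\min\mathcal E$.

Consider the third derivative of $\Phi$ in one entry $u_i^\alpha$. It is bounded by $O(\gamma^2n^{-3/2})$ times the average of $1+\phi(\langle A_\alpha,w\rangle)^3$ under the weights $e^{-\gamma\mathcal E(w)}$. Removing the factor $e^{-\gamma\phi(\langle A_\alpha,w\rangle)}$ from the weights can only increase this average. The weights then do not depend on row $\alpha$, so the expectation of the average over the other entries is $O(1+|u_i^\alpha|^{12})$.

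Lindeberg's replacement of the entries, one at a time, therefore changes $\mathbf E\Phi$ by $O(\gamma^2\sqrt n)$. Hence for binary entries, with high probability, some $w$ has $\mathcal E(w)=o(n)$. For every $\psi\in\Psi$ this gives

$$|A^t\psi|_1\ge\langle\psi,Aw\rangle\ge2\kappa_0|\psi|_1-o(\sqrt n).$$

This proves (7) when $|\psi|_1\ge\delta_0\sqrt n$, for any fixed $\delta_0>0$.

*Nearly sparse vectors.* If $|\psi|_1<\delta_0\sqrt n$, then $\psi$ is within $\sqrt{\delta_0}$ of its restriction to its $\lceil\delta_0n\rceil$ largest entries. Such vectors have an $O(\sqrt{\delta_0})$-net of size $\exp(O(n\delta_0\log(1/\delta_0)))$.

For a fixed unit vector, the Paley–Zygmund and Chernoff inequalities give $|A^t\psi|_1\ge c_0\sqrt n$ outside probability $e^{-c_0n}$, with $c_0>0$ absolute. The map $\psi\mapsto|A^t\psi|_1$ is $O(\sqrt n)$-Lipschitz. For small $\delta_0$, a union bound over the net proves (7) in this case too. ∎

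Taking $\bar w=w/2$ establishes part (a) of Theorem 1.

For part (b), note that $\langle u^\alpha,\mathbf 1\rangle$ is odd. So the alternatives $\langle u^\alpha,w\rangle\le-1$ and $\langle u^\alpha,w\rangle\ge1$ form a legal branching in the variables $x$, and the first contradicts (1). After $m$ such branchings, the last leaf requires $\langle u^\alpha,w\rangle>0$ for all $\alpha$.

Any $m$ hyperplanes through the origin cut out at most $2\sum_{j<n}\binom{m-1}{j}$ regions [4]. The signs of the patterns are uniform, so the last leaf is feasible with probability at most $2^{1-m}\sum_{j<n}\binom{m-1}{j}$. This tends to zero for $m\ge(2+\epsilon)n$.

### 3.2 Planted Instances

We construct the fractional point by adding to the target a small multiple of the sum of its worst patterns.

**Claim 9:** Let $m\le n^{1+1/200}$ and $\kappa=n^{-1/150}$. With probability tending to 1, a planted instance has a point $w\in[-2,2]^n$ with $Aw\ge\kappa\mathbf 1$.

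PROOF: Assume $w^s=\mathbf 1$. Put $t_\alpha=\langle A_\alpha,\mathbf 1\rangle>0$ and $E=\{\alpha:t_\alpha\le2\kappa\}$. With high probability $|E|=O(n^{1-1/600})$. Define

$$w=\mathbf 1+2\kappa\sum_{\alpha\in E}A_\alpha .$$

Condition on all the $t_\alpha$. The patterns remain independent, and each is uniform on a slice of the cube. By Hoeffding's inequality, $|w-\mathbf 1|_\infty=o(1)$ with high probability.

Now fix also a row $A_{\alpha'}$. For $\alpha\ne\alpha'$, the products $\langle A_{\alpha'},A_\alpha\rangle$ are independent, with means $t_\alpha t_{\alpha'}/n\ge0$. They are subgaussian with variance parameter $O(1/n)$, by Hoeffding's inequality for sampling without replacement. Their sum over $E\setminus\{\alpha'\}$ is thus at least $-\frac12$ outside probability $\exp(-\Omega(n^{1/600}))$.

Take a union bound over $\alpha'$. For $\alpha'\in E$ we get $\langle A_{\alpha'},w\rangle\ge2\kappa(1-\frac12)=\kappa$. For $\alpha'\notin E$ we get $\langle A_{\alpha'},w\rangle\ge2\kappa-\kappa=\kappa$. ∎

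The point $\bar w=\delta w/4$ has slack $\delta\kappa/4\ge2/K$, and it satisfies $\langle\bar w,w^s\rangle\le\delta n/2$. Appending the row $-w^s/\sqrt n$ increases the operator norm by at most 1. Theorem 2 now gives part (c), and the proof of Theorem 1 is complete.

## 4 DISCUSSION

On random instances of (1), the threshold for efficient branch and cut coincides with the threshold for linear programming after each inequality has been rounded once. Integrality makes the instances infeasible well before that point, but trees of size $2^{n^{1/125}}$ cannot detect it.

Randomness served only to verify the hypotheses of Theorem 2, and explicit examples are easy to give. If $U$ is a Hadamard matrix of order $n$, Parseval's identity shows that the $2n$ inequalities $|Uw|_\infty\le\frac12\sqrt n$ have no solution in $\mathbb B^n$. Theorem 2 applies at the center of the cube, so this one-line argument has no short counterpart in branch and cut.

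The results have three limits. They concern refutation, so they do not prevent a heuristic from finding a solution when one exists. They do not cover spectral or semidefinite reasoning, as the Hadamard example shows. Finally, the exponent $1/125$ has not been optimized and is only of asymptotic interest. Whether the true size in Theorem 1(a) is $2^{\Omega(n)}$ is left open.
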